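# Frequency division as a one-shot equilibrium at high SNR when modems can commit to a spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice between frequency division (FDM) and iterative water-filling (IWF) is known to produce a prisoner's dilemma when the band split is prescribed. We ask what happens when each modem may either water-fill or commit to any spectrum it likes, with interference treated as noise. On every $N$-user piecewise constant channel with positive crosstalk gains, this one-shot game has exact FDM equilibria once the SNR is high enough. For flat channels we give a necessary and sufficient condition for the proposed band split to be an equilibrium, at any SNR. If also $h_{ij}h_{ji}<1$ for all pairs, these splits are the only pure equilibria in which every rate exceeds a constant independent of the noise level. On the symmetric channel with coupling $h<1$, an FDM equilibrium exists exactly when $h^2\ge 1/\ln(1+s)-1/s$, where $s$ is the in-band SNR of a committed user. In that case best responses lead from IWF to FDM in $N-1$ moves.

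## I. Introduction

Modems that share a cable binder or a radio band limit one another through crosstalk. The standard distributed method of choosing their spectra is IWF [1], whose fixed points are the Nash equilibria of the Gaussian interference game. On a flat channel with weak coupling all users spread over the whole band, and their rates stay bounded as the noise vanishes. Under FDM the rates would grow without bound.

Laufer, Leshem and Messer [2] described this failure by a $2\times2$ game. Each of two users either keeps to a prescribed half of the band or water-fills against the other. Depending on the coupling $h$ and the SNR, the game is Deadlock, the prisoner's dilemma or Chicken. For $0<h\le 1/2$ it is a prisoner's dilemma at all high SNRs.

The two strategies of [2] are of different kinds. The cooperator fixes a spectrum, while the defector runs an algorithm that reacts to it. A user who can fix a spectrum has no reason to choose exactly half of the band. *Does the dilemma survive when each user may choose the spectrum it fixes?*

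We show that at high enough SNR, FDM becomes an equilibrium. A user who transmits exactly at the water level of a water-filler keeps it out of a sub-band. When $N-1$ users do so and one water-fills, the band is divided with no overlap and no gap. The difficulty is to exclude every other mask. The payoff is not concave, and a change of mask moves the water level at all frequencies. A single pointwise inequality, Lemma II.2, handles both effects.

Earlier work supports FDM by punishment in a repeated game [3], by bargaining [4], or as an approximate equilibrium under incomplete information [5]. The closest results have a designated leader. Adlakha, Johari and Goldsmith [6, Prop. 1] consider two users, two sub-channels and two actions, and obtain FDM only when the crosstalk into the follower exceeds $1/2$. Su and van der Schaar [7] let one leader choose any spectrum against water-filling followers. They prove that an optimum exists, approach it numerically, and raise the question of which users should lead. We know of no earlier proof of exact FDM equilibria for any number of rate-maximizing users and arbitrarily weak crosstalk in a one-shot game.

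The option to commit or wait is due to Hamilton and Slutsky [8]. Equilibria with at most one follower occur in Matsumura's oligopoly model [9], and transmitting at the water level is analogous to producing the limit output in entry deterrence [10]. For energy-efficiency payoffs, the choice to sense or not is studied in [11], and carrier separation under a leader in [12].

Section II defines the game. Section III treats flat channels, and Section IV returns to the symmetric dilemma. Section V constructs equilibria on frequency selective channels, and Section VI gives numerical values. Two proofs are deferred to the appendices.

## II. The commitment game

There are $N\ge2$ users on the band $[0,1]$. The crosstalk power gain from user $l$ into user $i$ is $h_{il}(f)>0$, normalized so that $h_{ii}=1$. The noise is $\sigma_i(f)=\varepsilon n_i(f)>0$. The band is divided into finitely many intervals, called *bins*, on which all $h_{il}$ and $n_i$ are constant. High SNR means small $\varepsilon$ with everything else fixed.

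A *mask* of user $i$ is a step function $p_i\ge0$ with $\int p_i=P_i>0$. Masks may subdivide bins, as in the dynamic FDM analysis of [2]. All sets below are finite unions of intervals, and endpoints are ignored. The payoff, in nats, is

$$R_i=\int_0^1\ln\Big(1+\frac{p_i}{I_i}\Big),\qquad I_i=\sigma_i+\sum_{l\ne i}h_{il}p_l .$$

Against fixed spectra the unique best mask is the *water-filling response* $(\mu_i-I_i)^+$, with the level $\mu_i$ set by the power constraint.

**Definition II.1.** In the *commitment game* each user chooses either a mask or the action W. Users who chose masks transmit them. The users who chose W, called water-fillers, transmit masks that are water-filling responses to all the other spectra.

Such responses exist by the existence theorem for concave games [13], applied to a common refinement of the bins and the committed masks. If they are not unique, fix any selection. Our results hold for every selection. An *equilibrium* is a pure Nash equilibrium. It is an *FDM equilibrium* if the transmitted spectra have disjoint supports.

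**Claim II.1.** A profile with exactly one water-filler is an equilibrium if and only if no committed user gains by changing its mask. In an equilibrium with no water-filler, every mask is a water-filling response.

*Proof.* A sole water-filler already responds optimally to fixed spectra. If a committed user switches to W, it could obtain the same outcome by committing to the resulting spectrum, because the water-filler's response is unique. With no water-filler, the other spectra do not react to a deviation. ∎

For $s,x>0$ write

$$L=\ln(1+s),\qquad k=\frac{s}{1+s}<L,\qquad \theta(s)=\frac1L-\frac1s,\qquad \psi(x)=x-1-\ln x .$$

Note that $0<\theta(s)<1/L$, so $\theta(s)\to0$ as $s\to\infty$.

**Lemma II.2.** Let $b\ge\theta(s)$, $0\le r\le1$ and $y\ge0$. Put $\beta=(1-r)L+rk$. Then

$$\ln\Big(1+\frac{y}{1/s+b(1-r)}\Big)\le rL+(y-r)\beta, \tag{1}$$

and the inequality is strict if $0<r<1$.

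The proof is in Appendix A. In the applications $y$ is a committed user's spectrum and $1-r$ is the water-filler's.

## III. The flat channel

In this section the gains and noises do not depend on frequency.

### A. The problem of one committed user

After scaling, a committed user will face the following problem. We are given $s,b,w,w_0>0$ and a set $U\subseteq[0,1]$ of length $u=w+w_0$. Its complement $V$ is occupied by other committed users. Their interference is a step function $\gamma$, positive on $V$ and zero on $U$. The user chooses a step function $y\ge0$ with $\int y=w$ and receives

$$\int_0^1\ln\Big(1+\frac{y}{1/s+bq+\gamma}\Big),\qquad q=(\nu-y-1_V)^+,\qquad \int q=w_0, \tag{2}$$

where the last equation determines $\nu$. A *block* is the indicator of a subset of $U$ of length $w$. It gives $\nu=1$ and payoff $wL$.

**Claim III.1.** Blocks maximize (2) if and only if

$$b\ge\theta(s)\qquad\text{and}\qquad \lambda:=\frac{w_0L+wk}{u}\ge\frac1{1/s+\gamma}\ \text{ on }V. \tag{3}$$

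In that case they are the only maximizers.

*Proof.* Assume (3) and take any $y$. Since $\int_U(1-y)^+\ge u-w=w_0$, we have $\nu=1-t$ with $t\ge0$. Hence $q=0$ on $V$.

On $U$ put $r=1-q$ and $e=(y-\nu)^+$. Then $y-r=e-t$, and $r=1$ wherever $e>0$. Also $\int_Ur=w$, so $\int_U\beta=\lambda u$. With $\xi=\int_Vy$, integration of $y-r=e-t$ gives

$$tu=\xi+\int_Ue .$$

Apply (1) on $U$ and $\ln(1+x)\le x$ on $V$. The payoff is at most

$$wL-t\lambda u+k\int_Ue+\lambda\xi=wL-(\lambda-k)\int_Ue\le wL .$$

Equality forces $r\in\{0,1\}$. Then $q=1$ somewhere, so $t=0$. Therefore $\xi=0$ and $e=0$, and $y$ is a block.

For necessity we use two deviations. First, shorten the block by $z$ and spread the released power evenly over the rest of $U$. The level stays at $1$, and the derivative of the payoff at $z=0$ is $(1/s+b)^{-1}-L$. This is positive if $b<\theta(s)$.

Second, transmit at height $1-t$ on a subset of $U$ of length $u-w_0/(1-t)$. Spread the remaining power $ut$ over an interval of $V$ on which $\gamma$ is constant. The level becomes $1-t$, and the derivative at $t=0$ is $u[(1/s+\gamma)^{-1}-\lambda]$. ∎

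### B. The equilibria

Define

$$S_j=\sum_lh_{jl}P_l,\qquad w_{ji}=\frac{h_{ji}P_i}{S_j}.$$

Thus $w_{ji}$ is the share of user $i$ in the signal power arriving at receiver $j$. A *$j$-partition* is a profile in which user $j$ plays W and the users $i\ne j$ commit to flat masks on disjoint sets of lengths $w_{ji}$. User $j$ then fills exactly the remaining set, whose length is $w_{jj}$.

**Theorem III.2.** Consider a flat channel.

(a) Put $s_i=P_i/(w_{ji}\sigma_i)$, with corresponding $L_i$ and $k_i$. A $j$-partition is an equilibrium if and only if, for all $i\ne j$ and all $l\notin\{i,j\}$,

$$h_{ij}h_{ji}\ge\theta(s_i),\qquad \frac{w_{jj}L_i+w_{ji}k_i}{w_{jj}+w_{ji}}\ge\frac1{1/s_i+h_{ji}h_{il}/h_{jl}} . \tag{4}$$

For $N=2$ only the first condition is present. Both hold for all small $\varepsilon$.

(b) If $h_{il}h_{li}<1$ for all $i\ne l$, then every FDM equilibrium is a $j$-partition for some $j$.

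(c) Under the assumption of (b) there is a constant $C$, independent of $\varepsilon$, such that every equilibrium with $\min_iR_i>C$ is a $j$-partition for some $j$.

*Proof.* We use the *units of receiver $j$*, in which user $l$ has spectrum $y_l=h_{jl}p_l/S_j$ and power $w_{jl}$. The noise of user $i$ becomes $1/s_i$, and the gain from $l$ into $i$ becomes $h_{ji}h_{il}/h_{jl}$. All gains into $j$ equal $1$.

(a) User $i$ faces (2) with $w=w_{ji}$, $w_0=w_{jj}$ and $b=h_{ij}h_{ji}$. On the set of user $l$ we have $\gamma=h_{ji}h_{il}/h_{jl}$. Apply Claims II.1 and III.1. As $\varepsilon\to0$, $L_i\to\infty$ and $\theta(s_i)\to0$, which gives (4).

(b) Suppose that two spectra $p_j,p_l$ of an FDM outcome are water-filling responses. They are flat on their supports, with heights $\nu_j$ and $\nu_l$. Each avoids the other's support, so $h_{lj}\nu_j\ge\nu_l$ and $h_{jl}\nu_l\ge\nu_j$. This contradicts $h_{jl}h_{lj}<1$. By Claim II.1, an FDM equilibrium therefore has exactly one water-filler $j$.

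Pass to its units, and let $\nu$ be its height. The supports $A_l$ cover the band, and $y_i\ge\nu$ on $A_i$. Suppose that $y_i>\nu$ somewhere. Put

$$u=|A_i|+|A_j|,\qquad v=\frac{u\,w_{ji}}{w_{ji}+w_{jj}} .$$

Since $|A_i|<w_{ji}/\nu$ and $|A_j|=w_{jj}/\nu$, we have $v>|A_i|$.

Let user $i$ switch to a flat mask on a subset of $A_i\cup A_j$ of length $v$. At the height of this mask, the rest of $A_i\cup A_j$ holds all the power of $j$. So $j$ stays out of the new support. User $i$ now earns $v\ln(1+s_iw_{ji}/v)$. This expression increases strictly with $v$, and by Jensen's inequality its value at $|A_i|$ bounds the old rate. The deviation is profitable, a contradiction.

Hence all spectra have height $\nu$. Their powers sum to $1$, so $\nu=1$.

(c) See Appendix B. ∎

The rate condition in (c) cannot be dropped. If all users commit to the flat spectrum on $[0,1]$, nobody reacts to a deviation, and this is an equilibrium with bounded rates.

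We can also bound the loss from the dilemma whenever it does occur.

**Claim III.3.** On a flat channel let $d_i=\min_jw_{ji}$ and $\delta=\sum_id_i\le1$. Suppose that the profile in which all users play W is an equilibrium, with rates $R_i$. Then every FDM allocation gives some user $i$ a rate of at most $R_i/\delta$.

*Proof.* A water-filler $j$ has $I_j+p_j\ge\mu_j$ everywhere. Integration gives $\mu_j\le\sigma_j+S_j$. If user $i$ commits to a flat mask of width $d_i$, then $I_j\ge\sigma_j+S_j$ on its support, and every water-filler stays out. So $R_i\ge d_i\ln(1+P_i/(d_i\sigma_i))$.

In an FDM allocation some user $i$ has width at most $d_i/\delta$. Its rate is at most $(d_i/\delta)\ln(1+\delta P_i/(d_i\sigma_i))\le R_i/\delta$. ∎

## IV. The prisoner's dilemma for the $N$-user symmetric game

Let the channel be flat, with $P_i=P$, $\sigma_i=\sigma$ and $h_{il}=h\in(0,1)$ for $i\ne l$. Put

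$$w=\frac{h}{1+(N-1)h},\qquad s=\frac{P}{w\sigma},\qquad b_n=\frac{nh^2}{1+(n-1)h}.$$

The sequence $b_n$ increases from $b_1=h^2$ to the limit $h$. A *move* is a switch by one user to a best response that strictly raises its rate.

**Theorem IV.1.** On the symmetric channel the following hold.

(a) The all-W profile is an equilibrium if and only if

$$\psi\Big(\frac1{1+(h-w)s}\Big)\le\psi\Big(\frac{1+s}{1+hs}\Big). \tag{5}$$

(b) An FDM equilibrium exists if and only if $h^2\ge\theta(s)$.

(c) Suppose that $b_m\ge\theta(s)$ for some $1\le m<N$. Start from the all-W profile and make moves in any order, as long as one exists. At least $N-m$ moves are made. In each of the first $N-m$, a water-filler commits to a flat mask on a set of length $w$ that no other user then occupies. If $h^2\ge\theta(s)$, the process stops after exactly $N-1$ moves, at an FDM equilibrium.

*Proof.* The response of the water-fillers is unique, by a standard argument (see [14]). If $p,p'$ are two responses, then $\int(I_l+p_l)(p_l'-p_l)\ge0$ for each water-filler $l$, and likewise with $p$ and $p'$ exchanged. Summing gives $\int(p-p')^TH(p-p')\le0$, where $H=(h_{il})$ is positive definite. So $p=p'$.

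Consequently all water-fillers use the same spectrum. Moreover, playing W has the same outcome as committing to the spectrum it produces.

Measure spectra in units of $P/w$. Consider a user with spectrum $y$ who faces $n\ge1$ water-fillers. Suppose the other $N-1-n$ users transmit at height $1$ on disjoint sets of length $w$, with union $V$. The common spectrum $x$ of the water-fillers satisfies

$$\frac{1+(n-1)h}{h}\,x=(\nu-y-1_V)^+$$

for some $\nu$. They cause interference $nhx$. So the user faces (2) with

$$w_0=\frac{1+(n-1)h}{h}\,w,\qquad b=b_n,\qquad \gamma=h\ \text{ on }V .$$

These parameters satisfy $w+w_0=1-|V|$ and

$$\frac{w_0b_n+w}{w_0+w}=h. \tag{6}$$

The function $F(z)=(1/s+z)^{-1}$ is convex, and $F(1)=k$. If $b_n\ge\theta(s)$, then $L\ge F(b_n)$, and (6) gives $\lambda\ge F(h)$. By Claim III.1, the optimal masks are then exactly the blocks.

(c) Suppose that $n\ge m$ users water-fill and the others hold disjoint blocks. A committed user faces $n$ water-fillers, so it has no move. If $n>m$, a water-filler faces $n-1\ge m$ others. Its present spectrum overlaps theirs, so it is not a block. It therefore has a move, and every move is to a block. Induction on $n$ proves the first assertion. If $m=1$, the last water-filler has no move either.

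(b) Sufficiency follows from (c). Necessity follows from parts (a) and (b) of Theorem III.2.

(a) Now $n=N-1$, $V$ is empty, $w_0=1-w$ and $b=b_{N-1}<1$. Put

$$T(q)=1/s+1-(1-b)q,\qquad J(q)=1/s+bq,\qquad \Phi=\ln(T/J).$$

Take any mask $y$, with $q,t,e$ as in Claim III.1, so that $\int e=t$. The mask $1-q$ has the same power and induces the same $q$. Its payoff is $\int\Phi(q)$. The payoff of $y$ minus this one is

$$\int\ln\Big(1+\frac{e-t}{T(q)}\Big)\le\int\frac{e-t}{T(q)}\le0,$$

because $e$ is supported where $q=0$, and $T$ is largest there. So the all-W profile is an equilibrium exactly when the constant $w_0$ maximizes $\int\Phi(q)$ subject to $0\le q\le1$ and $\int q=w_0$.

The sign of $\Phi''$ is that of $bT-(1-b)J$, which decreases in $q$. Thus $\Phi$ is strictly convex and then concave, with either part possibly empty. Let $\tau$ be its tangent at $w_0$. Direct computation gives

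$$\Phi(0)-\tau(0)=\psi\big(J(0)/J(w_0)\big)-\psi\big(T(0)/T(w_0)\big).$$

By (6), $bw_0=h-w$. So (5) says that $\Phi(0)\le\tau(0)$.

If this holds, $w_0$ must lie in the concave part, where $\Phi\le\tau$. The inequality then holds at both ends of the convex part, and hence throughout. Integration shows that the constant is optimal.

If it fails, take $q=0$ on a set of length $z$ and $q=w_0/(1-z)$ elsewhere. The gain is $z(\Phi(0)-\tau(0))+o(z)$, which is positive for small $z$. ∎

The dilemma therefore becomes mild when there are many users. By Claim III.3, whenever IWF is an equilibrium, equal-split FDM improves on it by a factor of at most

$$1+\frac{1-h}{Nh},$$

at any SNR.

Now let $N\to\infty$ with $h$ and $s$ fixed. The sum rates of IWF and of equal-split FDM tend to $s/(1+hs)$ and $L$. So FDM is better in the limit exactly when $h>\theta(s)$. This is also exactly when $b_m\ge\theta(s)$ for some $m$. In that case selfish moves give private bands to all but $m$ users, and the sum rate $(N-m)wL$ of those users tends to $L$. When $h^2<\theta(s)$, we make no claim about later moves.

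## V. The FDM construction for frequency selective channels

Fix the water-filler $j$ and an order of the other users, and write $a_i=h_{ji}$. Each committed user takes the free frequencies at which it is cheapest to keep user $j$ out. Table I gives the details.

**Table I. Construction of the equilibrium**

| Step | Action |
|---|---|
| 1 | Each user $i\ne j$ ranks the bins by decreasing $a_i$. Ties are broken by increasing $n_i$, then by decreasing $n_j$, then in any fixed way. |
| 2 | For a trial level $\mu$, put $c=\mu-\sigma_j$. |
| 3 | In turn, each user $i\ne j$ takes free frequencies in rank order, from right to left within a bin, and transmits $c/a_i$ on them. It stops when its power or the free band runs out. Call its set $A_i$. |
| 4 | Let $A_j$ be the remaining set. Choose $\mu$ so that $\int_{A_j}c=P_j$. User $j$ plays W. |

**Theorem V.1.** For every channel of Section II there is $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, Table I gives an FDM equilibrium for every $j$ and every order. Each user's rate is of order $\ln(1/\varepsilon)$. The sum rate is within a constant, independent of $\varepsilon$, of the maximum of $\sum_iR_i$ over all masks.

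*Proof.* Implied constants depend only on the gains, the powers and the functions $n_i$.

*Existence of the level.* Take $\varepsilon$ so small that $\sigma_j\le P_j/2$. In each bin a user takes the smaller of the free length and the length its remaining power pays for. So $\int_{A_j}c$ is continuous in $\mu\ge P_j$. It is below $P_j$ at $\mu=P_j$, and above $P_j$ for

$$\mu\ge\bar\mu:=2P_j+\sum_{i\ne j}P_i\max a_i .$$

Hence Step 4 has a solution, and $P_j/2\le c\le\bar\mu$. Since $A_j$ is not empty, every committed user has spent its power. The response of user $j$ is $c1_{A_j}$.

*The ranking.* Fix $i\ne j$ and write $a=a_i$ and $U=A_i\cup A_j$. Let $s(f)=c/(a\sigma_i)$, with corresponding $L(f)$ and $k(f)$. As $\varepsilon\to0$,

$$\frac Lc=\frac{\ln(\mu/\varepsilon)-\ln(an_i)}{\mu}+o(1),$$

uniformly for $\mu\in[P_j,\bar\mu]$. We claim that, for a large constant $M$ and small $\varepsilon$, the function $L/c-M/a$ is nonincreasing along the ranking of user $i$. There are three cases for a pair of bins.

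- If their values of $a$ differ, the term $M/a$ decides, because differences of $L/c$ are bounded.
- If $a$ agrees and $n_i$ differs, the expansion gives the order.
- If both agree, $L/c$ is a decreasing function of $c$, and hence an increasing function of $n_j$.

Every frequency of $A_j$ was free when user $i$ chose. Therefore both $L/c-M/a$ and $-1/a$ are at least as large at every point of $A_i$ as at every point of $A_j$.

*No deviation raises the level.* Let user $i$ switch to a mask $p$. On $U$ put $x=\min(ap,c)-c1_{A_i}$, and let $a_*=\min_{A_i}a$. Since $x\le0$ on $A_i$ and $x\ge0$ on $A_j$,

$$\int_Ux\le a_*\int_U\frac xa\le a_*\Big(\int_Up-P_i\Big)\le0 .$$

Hence $\int_U(c-ap)^+\ge P_j$, and the new level is $\mu-t$ with $t\ge0$. The new spectrum $q$ of user $j$ vanishes outside $U$ and equals $(c-t-ap)^+$ on $U$.

*The power balance.* On $U$ define

$$r=1-q/c,\qquad e=(ap-c+t)^+,\qquad \chi=r-1_{A_i},\qquad \Delta=\int_U\frac{c\chi}{a}.$$

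We have $\chi\le0$ on $A_i$ and $\chi\ge0$ on $A_j$. Also $\int_Uc\chi=0$, because $\int q=P_j$. The two orderings above therefore give

$$\Delta\ge0,\qquad \int_UL\chi\le M\Delta. \tag{7}$$

Let $\xi$ be the power of $p$ outside $U$. Since $ap=cr-t+e$ on $U$, the power constraint of user $i$ reads

$$\Delta+\int_U\frac ea+\xi=t\int_U\frac1a .$$

All three terms on the left are nonnegative, so each is $O(t)$.

*The rate.* For small $\varepsilon$ we have $ah_{ij}\ge\theta(s)$ everywhere. Apply (1) on $U$ with $b=ah_{ij}$ and $y=ap/c$. Here $y-r=(e-t)/c$. Moreover $\beta\ge Lq/c$, and $\beta=k<1$ wherever $e>0$. Outside $U$, the interference at user $i$ is at least a positive constant. Using (7), the change in rate is at most

$$\int_UL\chi-t\int_U\frac{Lq}{c^2}+\int_U\frac ec+O(\xi)\le t\Big(O(1)-\frac{P_j\min L}{\bar\mu^2}\Big).$$

This is nonpositive for small $\varepsilon$, uniformly in $p$. By Claim II.1 the profile is an equilibrium.

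*Efficiency.* Each spectrum lies between two positive constants on its support, and the supports cover the band. So each support has length bounded below, and $R_i=|A_i|\ln(1/\varepsilon)+O(1)$. The sum rate is $\ln(1/\varepsilon)+O(1)$.

For arbitrary masks, pick at each frequency a user with the largest spectrum. Every other user has $p_i/I_i\le1/\min h_{il}$ there. By Jensen's inequality the picked users contribute at most $\ln(1/\varepsilon)+O(1)$ in total. ∎

Suppose that every $a_i$ increases strictly from bin to bin, as in the usual model of far-end crosstalk in DSL. Then the water-filler keeps an interval $[0,f_c]$, and the committed users occupy intervals above it. With two users and the far user water-filling, this has the cutoff form of the dynamic FDM rule of [2]. There the near user stays above $f_c$ out of politeness, given a target rate. Here it does so to maximize its own rate, and $f_c$ is set by its power.

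## VI. Numerical examples

Table II compares the thresholds on $h$ for two symmetric users. As in [2], $\mathrm{SNR}=2P/\sigma$. The game of [2] is a prisoner's dilemma between $h_{\lim1}$ and $h_{\lim2}$. The middle columns are rounded solutions of the equality cases in Theorem IV.1.

**Table II. Thresholds on the coupling for $N=2$**

| SNR | $h_{\lim1}$ | IWF ceases to be an equilibrium | An FDM equilibrium appears | $h_{\lim2}$ |
|---|---|---|---|---|
| 20 dB | 0.090 | 0.244 | 0.435 | 0.506 |
| 40 dB | 0.010 | 0.117 | 0.317 | 0.500 |
| 60 dB | 0.001 | 0.076 | 0.261 | 0.500 |

For example, $h=0.4$ at 40 dB is a prisoner's dilemma in [2], with 1.25 nats per user. The FDM equilibrium splits the band as $2/7$ and $5/7$ and gives 2.79 and 6.32 nats. An imposed equal split gives 9.21 nats in total.

The required SNR grows quickly as the coupling weakens, since the condition in Theorem IV.1(b) is roughly $\ln s\ge1/h^2$. For very weak coupling, such as that between typical equal-length DSL lines, it is out of practical reach. Because the condition is necessary, no other choice of masks gives an FDM equilibrium there.

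## VII. Conclusions

When users may choose the spectra to which they commit, frequency division is an exact one-shot equilibrium at high SNR on every piecewise constant channel with positive crosstalk. On flat channels the widths are the users' shares of the power at the water-filler's receiver, and (4) decides when the split is stable. On symmetric channels, selfish moves starting from IWF reach an FDM equilibrium whenever one exists.

The model assumes known channels, binding commitments and cost-free water-filling. The last assumption matters, as observed in [11]: if adapting had a cost, a sole water-filler would prefer to freeze its spectrum. We leave open the classification of equilibria on frequency selective channels.

## Appendix A: Proof of Lemma II.2

Put $J=1/s+b(1-r)$. Since $b\ge1/L-1/s$, we have $J\ge(1-r)/L+r/s$. The Cauchy–Schwarz inequality gives

$$\beta J\ge\big(1-r+r\sqrt{k/s}\big)^2=(1-rv)^2,\qquad v=1-(1+s)^{-1/2}.$$

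The maximum of $\ln(1+y/J)-\beta y$ over $y\ge0$ is $\psi(\min(1,\beta J))$. Since $\psi$ decreases on $(0,1]$, this is at most $\psi((1-rv)^2)$. For $0\le z<1$,

$$\psi\big((1-z)^2\big)=2z^2+\sum_{m\ge3}\frac{2z^m}{m}.$$

All the coefficients are positive, so

$$\psi\big((1-rv)^2\big)\le r^2\psi\big((1-v)^2\big)=r^2(L-k),$$

strictly if $0<r<1$. Finally $r^2(L-k)=rL-r\beta$, which gives (1). ∎

## Appendix B: Proof of Theorem III.2(c)

Take an equilibrium in which all rates exceed $C$, and put $\eta=\exp(-C)$. Implied constants depend only on the gains, the powers and the $n_i$. We take $C$ large in terms of them. Intervals are chosen so that all spectra are constant on them.

*Step 1: there is exactly one water-filler.* If $p_j$ is a water-filling response, then $R_j=\int(\ln(\mu_j/I_j))^+$. So $I_j<\eta\mu_j$ on some interval $G$. There $p_j\le\mu_j$, while $\varepsilon$ and all other spectra are $O(\eta\mu_j)$.

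If $p_l$ is also a water-filling response, then on $G$

$$\mu_l\le I_l+p_l\le(h_{lj}+O(\eta))\mu_j .$$

Exchange $j$ and $l$ and multiply the two inequalities. For large $C$ this contradicts $h_{jl}h_{lj}<1$. By Claim II.1 there is exactly one water-filler $j$.

Pass to the units of receiver $j$, and put $X=\sum_{i\ne j}y_i$. The spectrum of user $j$ is $q=(\nu-X)^+$, with $w_{jj}\le\nu\le1$. Let $J_i$ be the noise plus interference of user $i$ in these units. On $G$ we have $1/s_j+X<\eta(\nu+1/s_j)$. So all noises are $O(\eta)$, and $X=O(\eta)$ on $G$.

*Step 2: where $y_i>0$ and $X\le\nu$, a committed user $i$ has $J_i\le2/C$.* Suppose that user $i$ adds $q$ to its spectrum on part of $G$, with $\nu$ unchanged. Its rate density there rises from $O(\eta)$ to at least $C-O(1)$. Since $q\le1$, it earns at least $C/2$ per unit of power.

If the assertion fails, user $i$ can remove its power from a short interval where $X\le\nu$, at a loss of less than $C/2$ per unit. It can then spend this power as above, on a disjoint part of $G$. The two changes in $\int(\nu-X)^+$ cancel, so $\nu$ is indeed unchanged. The deviation is profitable, a contradiction.

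It follows that on this set all other spectra are $O(1/C)$, and $y_i=\nu-O(1/C)$.

*Step 3: no committed user overlaps the water-filler.* Suppose that $y_i>0$ and $q>0$ on an interval. Add a small $z$ to $y_i$ on one half of it, and subtract $z$ on the other half. The level is unchanged. With $b=h_{ij}h_{ji}$, the rate density after a change $z$ is

$$\ln\big(J_i+y_i+(1-b)z\big)-\ln(J_i-bz).$$

Its second derivative at $0$ is $b^2/J_i^2-(1-b)^2/(J_i+y_i)^2$. This is positive by Step 2, so the deviation is profitable.

Hence $X=0$ on $A_j=\{q>0\}$, and $|A_j|=w_{jj}/\nu$. Elsewhere $X\ge\nu$.

*Step 4: $X\le\nu$ everywhere.* Suppose that $X>\nu$ on an interval $E$, and choose $i$ with $y_i>0$ there. For small $t>0$, let user $i$ make three changes.

- It raises $y_i$ by $t$ on its support.
- It transmits at height $\nu+t$ on a subset of $A_j$ of length $t|A_j|/(\nu+t)$.
- It pays for these changes, which cost at most $t$, by lowering $y_i$ uniformly on $E$.

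The rest of $A_j$ holds all the power of user $j$ at level $\nu+t$. So the new level is at most $\nu+t$. For small $t$, the new $X$ is at least $\nu+t$ on the whole new support of user $i$, and user $j$ stays out of it.

On $A_j$, user $i$ gains at least $(C-O(1))\,t|A_j|/(\nu+t)$. It loses only on $E$. There $J_i+y_i$ is at least a constant multiple of $X>w_{jj}$ throughout the change, so the loss is $O(t)$. For large $C$ the deviation is profitable, a contradiction.

By Steps 2 and 4, the committed users have disjoint supports. By Step 3 they also avoid the water-filler. The profile is therefore an FDM equilibrium, and part (b) applies. ∎
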